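# A Reflection Proof of Uniform Convergence for the Global Likelihood Sampler under Bounded Variation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Global Likelihood Sampler (GLS) draws $n$ batches of $m$ points, each batch from a weighted random shift of an $M$-point lattice in a $d$-dimensional box. This article gives a short proof of the main convergence theorem of Yi et al. (2023). As in that work, the lattice has star discrepancy $O(\kappa(M))$, and the restrictions of the target density to anchored boxes have uniformly bounded Hardy–Krause variation. We show that, with probability at least $1-2^{d+1}e^{-t^2/8}$, the empirical distribution function is uniformly within $O(\kappa(M))+t/\sqrt{nm}$ of the truncated target. This inequality yields the published rate in probability. When $M$ is any function of $(n,m)$, it also yields the published almost sure rate. No condition on the batch size is needed. The proof conditions on the shifts and reflects random signs once in each coordinate. Apart from elementary probability, it quotes only the Koksma–Hlawka inequality.

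**KEYWORDS:** Empirical distribution function; Lévy's inequality; Low-discrepancy point set; Symmetrization

## 1. Introduction

Many statistical computations replace a target distribution by a sample, so one needs to know how far the Empirical Cumulative Distribution Function (ECDF) of the sample lies from the target. When the sample is drawn from weighted quasi-Monte Carlo (QMC) points, the error has two sources: the discretization of the target and the random draws.

Yi et al. (2023) introduced one such method, the Global Likelihood Sampler (GLS). Their main result, Theorem 1, gives uniform convergence rates for its ECDF on a box, in probability and almost surely, under a bounded variation assumption. Their Theorem 3 transfers the approximation to the whole support. They center the ECDF at the marginal distribution of one sample, and so must deal with the dependence within each batch. Their fluctuation bound, Lemma 3, rests on a local relative-error estimate, Lemma 1(2). It requires a sufficiently large lattice and a batch size that is fixed or grows in a restricted way.

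Each source of error has also been studied separately. Aistleitner and Dick (2015) and Dick, Rudolf, and Zhu (2019) bounded the error of self-normalized QMC weights, without resampling. Kiefer (1961) proved an exponential bound for the multivariate ECDF, but for identically distributed observations. For $N$ independent observations with different distributions, counting the subsets cut out by orthants and taking a union bound gives the rate $\sqrt{\log N/N}$. However, the theorem of Yi et al. (2023) needs the rate $1/\sqrt N$. The usual way to remove the logarithm is an entropy estimate followed by chaining (van der Vaart and Wellner 1996), and recent bounds for anchored boxes also take that route (Suzuki 2026).

The proof given here has two steps. First, we condition on the shifts. The samples become independent, and each has a distribution close to the target, whatever the shifts are. Second, we symmetrize and remove the supremum one coordinate at a time, at the cost of a factor of 2 per coordinate. Compared with the route of Yi et al. (2023), this needs no marginal distribution, no local estimate, and no cases for the batch size. Compared with the general empirical process route, it needs no counting of subsets, no covering numbers, and no chaining. The first comparison refers to the chain of lemmas in their main text, since their supplementary proofs were not available to us.

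The individual tools are classical. The normalization step in Lemma 1 appears in the proof of Theorem 2 of Dick, Rudolf, and Zhu (2019), and Yi et al. (2023) also use the stability of discrepancy under shifts. Lemma 2 is a case of the multiparameter Lévy inequality (Paranjape and Park 1973; see Wichura 1969 for earlier multiparameter maximal inequalities). Symmetrization is standard (Giné and Zinn 1984), and its use with Lévy's inequality is known for the univariate ECDF (see Marcus and Zinn 1984). Our contribution is to reduce the GLS theorem to these tools, and we prove all three lemmas in full.

Section 2 recalls the sampler. Section 3 states the lemmas and theorems, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. Global Likelihood Sampler

We first fix the notation and then describe the algorithm. Let $\Pi$ be a cdf on $\mathbb R^d$ with density $\pi$, and let $\mathcal D=[\mathbf a,\mathbf b]$ be a box with positive probability and volume $v(\mathcal D)$. Write $f$ and $F$ for the density and cdf of the target conditioned on $\mathcal D$. Inequalities between vectors are coordinatewise. Put
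$$I_{\boldsymbol\theta}(\mathbf x)=1\{\mathbf x\le\boldsymbol\theta\},\qquad \|g\|=\sup_{\boldsymbol\theta\in\mathcal D}|g(\boldsymbol\theta)|.$$

The star discrepancy of a list $Y$ of $M$ points in $\mathcal D$ is
$$D^*(Y)=\sup_{\boldsymbol\theta\in\mathcal D}\left|\frac1M\sum_{\mathbf y\in Y}I_{\boldsymbol\theta}(\mathbf y)-\frac{v([\mathbf a,\boldsymbol\theta])}{v(\mathcal D)}\right|.$$
The Koksma–Hlawka inequality (Hlawka 1961; see also Aistleitner and Dick 2015) states that every measurable $g$ on $\mathcal D$ with finite Hardy–Krause variation $V_{\rm HK}(g)$ satisfies
$$\left|\frac{v(\mathcal D)}{M}\sum_{\mathbf y\in Y}g(\mathbf y)-\int_{\mathcal D}g\right|\le v(\mathcal D)\,V_{\rm HK}(g)\,D^*(Y).\tag{1}$$

GLS starts from a Good Lattice Point (GLP) set $Y_M=\{\mathbf y_1,\dots,\mathbf y_M\}\subset\mathcal D$, where $M\ge2$. As in Yi et al. (2023), these sets are taken throughout to satisfy
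$$D^*(Y_M)=O(\kappa(M)),\qquad \kappa(M)=\begin{cases}1/M,&d=1,\\ (\log M)^d/M,&d\ge2.\end{cases}\tag{2}$$
For $\mathbf u\in[\mathbf 0,\mathbf b-\mathbf a]$, the cyclic shift $\mathbf y\oplus\mathbf u$ has $k$th coordinate $y_k+u_k$ if this is at most $b_k$, and $y_k+u_k-(b_k-a_k)$ otherwise.

**Algorithm 1** (GLS; Yi et al. 2023). Carry out the following steps independently for $i=1,\dots,n$.

1. **Random shift.** Draw $\mathbf u_i$ uniformly from $[\mathbf 0,\mathbf b-\mathbf a]$.
2. **Likelihood.** Give the points of $Y_M\oplus\mathbf u_i$ probabilities proportional to their values of $f$. Call the resulting cdf $\tilde F_{\mathbf u_i}$.
3. **Batch sampling.** Draw $\mathbf x_{i,1},\dots,\mathbf x_{i,m}$ independently from $\tilde F_{\mathbf u_i}$.

The output has $N=nm$ points, and its ECDF is denoted by $F_{M,n,m}$. If $f$ vanishes at all the shifted points, we use equal probabilities in Step 2. This convention only serves to define the algorithm for small $M$. The case does not arise under the assumptions of Yi et al. (2023).

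## 3. Theoretical Results

Of the assumptions made by Yi et al. (2023), we keep only the first.

**Assumption 1.** $V=\sup_{\boldsymbol\theta\in\mathcal D}V_{\rm HK}(fI_{\boldsymbol\theta})<\infty$.

Set $\delta_M=3^d\,v(\mathcal D)\,V\,D^*(Y_M)$, which is $O(\kappa(M))$ by (2). We begin with the discretization error.

**Lemma 1.** If Assumption 1 holds, then $\|\tilde F_{\mathbf u}-F\|\le2\delta_M$ for every shift $\mathbf u$.

Because the bound holds for every shift, the shifts can be treated as constants. It remains to control independent draws, and the next lemma handles the supremum over $\boldsymbol\theta$.

**Lemma 2.** Fix $\mathbf z_1,\dots,\mathbf z_N\in\mathcal D$, not necessarily distinct, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent and uniform on $\{-1,1\}$. Then, for every real $s$,
$$P\Big(\max_{\boldsymbol\theta\in\mathcal D}\sum_{j=1}^N\varepsilon_jI_{\boldsymbol\theta}(\mathbf z_j)\ge s\Big)\le2^d\,P\Big(\sum_{j=1}^N\varepsilon_j\ge s\Big).$$

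The factor $2^d$ does not depend on $N$, which is why no logarithm is lost. Symmetrization turns Lemma 2 into a bound for the ECDF.

**Lemma 3.** Let $\mathbf X_1,\dots,\mathbf X_N$ be independent random points of $\mathcal D$ with arbitrary distributions, and let $W(\boldsymbol\theta)=\sum_{j=1}^N[I_{\boldsymbol\theta}(\mathbf X_j)-EI_{\boldsymbol\theta}(\mathbf X_j)]$. Then, for every $t>0$,
$$P\big(\|W\|>t\sqrt N\big)\le2^{d+1}e^{-t^2/8}.$$

Adding the errors in Lemmas 1 and 3 gives the main theorem.

**Theorem 1.** If Assumption 1 holds, then for all $M,n,m$ and $t>0$,
$$P\Big(\|F_{M,n,m}-F\|>2\delta_M+\frac t{\sqrt{nm}}\Big)\le2^{d+1}e^{-t^2/8}.\tag{3}$$
This has the following consequences.

(i) With no restriction on how $M$, $n$, and $m$ vary,
$$\|F_{M,n,m}-F\|=O_p\Big(\max\Big\{\kappa(M),\frac1{\sqrt{nm}}\Big\}\Big).$$

(ii) Let $M$ be any deterministic function of $(n,m)$, possibly constant, and let the runs for different $(n,m)$ have any joint distribution. Then, almost surely, for all sufficiently large $nm$,
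$$\|F_{M,n,m}-F\|\le2\delta_M+3\sqrt{\frac{\log(nm)}{nm}}.$$
In particular, for every $\beta>0$, almost surely,
$$\|F_{M,n,m}-F\|=O\Big(\max\Big\{\kappa(M),\frac1{\gamma_{n,m}}\Big\}\Big),\qquad\gamma_{n,m}=\frac{\sqrt{nm}}{(\log(nm))^{1/2+\beta}}.$$

Parts (i) and (ii) contain the two conclusions of Theorem 1 of Yi et al. (2023). Their Assumptions 2–5 are not needed. Those assumptions require $M$ to be large. Unless $m$ is fixed, they also require $\kappa(M)\sqrt m=O(1)$ for the first conclusion and $\kappa(M)\sqrt m=O((\log m)^{\beta'})$, with $\beta'<\beta$, for the second.

An almost sure limit refers to a family of runs, which Yi et al. (2023) leave implicit. Part (ii) covers every sequence of runs with distinct pairs $(n,m)$, however $M$ varies along it. Appendix A.6 shows that some such convention is necessary.

Finally, we pass from the truncated target to $\Pi$ and recover Theorem 3 of Yi et al. (2023).

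**Theorem 2.** Let $\epsilon_T>0$, and choose $\mathcal D$ so that $\eta=\int_{\mathbb R^d\setminus\mathcal D}\pi<\epsilon_T$, as holds for every sufficiently large box. Put $h=(\epsilon_T-\eta)/3$. If Assumption 1 holds on $\mathcal D$, then there is an $M_0$ such that, for all $M\ge M_0$ and all $n,m$,
$$\sup_{\boldsymbol\theta\in\mathbb R^d}|F_{M,n,m}(\boldsymbol\theta)-\Pi(\boldsymbol\theta)|<\epsilon_T\tag{4}$$
with probability at least $1-2^{d+1}e^{-h^2nm/8}$. For any deterministic choice $M=M(n,m)\ge M_0$, almost surely (4) holds for all sufficiently large $nm$.

## 4. Conclusions and Discussions

Under Assumption 1, both convergence rates of GLS follow from the single inequality (3). The dependence within a batch comes only from the common shift, so conditioning removes it. The supremum over $\boldsymbol\theta$ is then removed by $d$ reflections.

The proof uses neither the lattice structure of $Y_M$ nor the distribution of the shifts. Hence, under Assumption 1, inequality (3) holds for any point set and for dependent or deterministic shifts chosen before the draws. We have not optimized the constants. Yi et al. (2023) also study a variant with QMC resampling and a bootstrap procedure, in their Theorems 2 and 4. Those results concern different algorithms and are not treated here.

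## Appendix

All random functions of $\boldsymbol\theta$ below are right-continuous, so their suprema can be taken over a countable set and are measurable.

### A.1. Proof of Lemma 1

In a single coordinate, for $y,\theta\in[a,b]$,
$$1\{y\oplus u\le\theta\}=1\{y\le\theta-u\}+1\{y\le\theta-u+b-a\}-1\{y\le b-u\}.$$
Indeed, the last two terms cancel if $y+u\le b$, and the first and third vanish otherwise. Multiplying over the coordinates writes $I_{\boldsymbol\theta}(\mathbf y\oplus\mathbf u)$ as a sum of $3^d$ terms of the form $\pm I_{\mathbf c}(\mathbf y)$, with $\mathbf c\in\mathbb R^d$. For each term, the averages over $Y_M$ and over $\mathcal D$ differ by at most $D^*(Y_M)$. Since the shift preserves volume, $D^*(Y_M\oplus\mathbf u)\le3^dD^*(Y_M)$.

Now put
$$A(\boldsymbol\theta)=\frac{v(\mathcal D)}M\sum_{\mathbf y\in Y_M\oplus\mathbf u}f(\mathbf y)I_{\boldsymbol\theta}(\mathbf y).$$
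By (1), $\|A-F\|\le\delta_M$. Since $A=A(\mathbf b)\tilde F_{\mathbf u}$ and $F(\mathbf b)=1$, we also have $\|\tilde F_{\mathbf u}-A\|=|1-A(\mathbf b)|\le\delta_M$. Adding the two bounds proves the lemma. ∎

### A.2. Proof of Lemma 2

Write $S(\boldsymbol\theta)=\sum_j\varepsilon_jI_{\boldsymbol\theta}(\mathbf z_j)$ and
$$\mathcal D_k=\{\boldsymbol\theta\in\mathcal D:\theta_1=b_1,\dots,\theta_k=b_k\}.$$
Let $\mathcal E_k$ be the set of sign vectors for which $S\ge s$ somewhere on $\mathcal D_k$. Since $\mathcal D_0=\mathcal D$, $\mathcal D_d=\{\mathbf b\}$, and $S(\mathbf b)=\sum_j\varepsilon_j$, it suffices to show that $|\mathcal E_{k-1}|\le2|\mathcal E_k|$ for $k=1,\dots,d$.

Given $\boldsymbol\varepsilon\in\mathcal E_{k-1}$, choose $\boldsymbol\theta\in\mathcal D_{k-1}$ with $S(\boldsymbol\theta)\ge s$ and with $\tau=\theta_k$ as small as possible. The minimum exists because $\theta_k$ can be rounded down to one of $a_k,z_{1,k},\dots,z_{N,k}$ without changing $S$. Define $\boldsymbol\varepsilon^*$ by reversing every sign $\varepsilon_j$ for which $z_{j,k}>\tau$. This leaves $S$ unchanged at all points whose $k$th coordinate is at most $\tau$. Thus $\boldsymbol\varepsilon^*$ lies in $\mathcal E_{k-1}$ and has the same $\tau$, so $\boldsymbol\varepsilon^{**}=\boldsymbol\varepsilon$.

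Raising $\theta_k$ from $\tau$ to $b_k$ moves $\boldsymbol\theta$ into $\mathcal D_k$ and adds to $S(\boldsymbol\theta)$ only terms with $z_{j,k}>\tau$. The increments under $\boldsymbol\varepsilon$ and $\boldsymbol\varepsilon^*$ are therefore opposite, and one of them is nonnegative. Hence $\boldsymbol\varepsilon$ or $\boldsymbol\varepsilon^*$ lies in $\mathcal E_k$. The reflection thus maps $\mathcal E_{k-1}\setminus\mathcal E_k$ injectively into $\mathcal E_k$, which gives $|\mathcal E_{k-1}|\le2|\mathcal E_k|$. ∎

### A.3. Proof of Lemma 3

Take an independent copy $(\mathbf X'_j)$ of $(\mathbf X_j)$, and independent uniform signs $(\varepsilon_j)$ that are independent of both. The variables
$$R=\max_{\boldsymbol\theta}\sum_j\varepsilon_jI_{\boldsymbol\theta}(\mathbf X_j),\qquad R'=\max_{\boldsymbol\theta}\sum_j(-\varepsilon_j)I_{\boldsymbol\theta}(\mathbf X'_j)$$
have the same distribution. For $\lambda>0$ and $\sigma\in\{-1,1\}$,
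$$\begin{aligned}
Ee^{\lambda\sup_{\boldsymbol\theta}\sigma W(\boldsymbol\theta)}
&\le E\exp\Big(\lambda\max_{\boldsymbol\theta}\sum_j\sigma\,[I_{\boldsymbol\theta}(\mathbf X_j)-I_{\boldsymbol\theta}(\mathbf X_j')]\Big)\\
&=E\exp\Big(\lambda\max_{\boldsymbol\theta}\sum_j\varepsilon_j[I_{\boldsymbol\theta}(\mathbf X_j)-I_{\boldsymbol\theta}(\mathbf X_j')]\Big)\\
&\le Ee^{\lambda(R+R')}\le Ee^{2\lambda R}.
\end{aligned}$$
The first step is Jensen's inequality given $(\mathbf X_j)$. The equality holds because exchanging any $\mathbf X_j$ with $\mathbf X_j'$ preserves the joint distribution. The last step is the Cauchy–Schwarz inequality.

Apply Lemma 2 given $(\mathbf X_j)$, and integrate its bound against $2\lambda e^{2\lambda s}\,ds$ over $\mathbb R$. This gives
$$Ee^{2\lambda R}\le2^dEe^{2\lambda\sum_j\varepsilon_j}=2^d(\cosh2\lambda)^N\le2^de^{2N\lambda^2}.$$
Markov's inequality with $\lambda=t/(4\sqrt N)$ now yields
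$$P\Big(\sup_{\boldsymbol\theta}\sigma W(\boldsymbol\theta)>t\sqrt N\Big)\le2^de^{2N\lambda^2-\lambda t\sqrt N}=2^de^{-t^2/8}.$$
Summing over $\sigma=\pm1$ proves the lemma. ∎

### A.4. Proof of Theorem 1

Given $\mathbf u_1,\dots,\mathbf u_n$, the $N=nm$ samples are independent, and the average of their cdfs is $\bar F=n^{-1}\sum_i\tilde F_{\mathbf u_i}$. Lemma 1 gives $\|\bar F-F\|\le2\delta_M$. Lemma 3, with $W=N(F_{M,n,m}-\bar F)$, gives
$$P\big(\|F_{M,n,m}-\bar F\|>t/\sqrt N\ \big|\ \mathbf u_1,\dots,\mathbf u_n\big)\le2^{d+1}e^{-t^2/8}.$$
The triangle inequality and averaging over the shifts prove (3).

Part (i) follows because $\delta_M=O(\kappa(M))$ and the right side of (3) tends to zero as $t\to\infty$, uniformly in $M,n,m$.

For part (ii), take $t=3\sqrt{\log(nm)}$ for $nm\ge2$. The right side of (3) becomes $2^{d+1}(nm)^{-9/8}$, which is summable over all pairs $(n,m)$. By the Borel–Cantelli lemma, almost surely the stated bound fails for only finitely many pairs. The last assertion follows from $\sqrt{\log(nm)/(nm)}=o(1/\gamma_{n,m})$. ∎

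### A.5. Proof of Theorem 2

For every $\boldsymbol\theta\in\mathbb R^d$,
$$\Pi(\boldsymbol\theta)-F(\boldsymbol\theta)=\int_{\mathbb R^d\setminus\mathcal D}\pi I_{\boldsymbol\theta}-\eta F(\boldsymbol\theta)$$
is a difference of two numbers in $[0,\eta]$. Both $F$ and $F_{M,n,m}$ vanish unless $\boldsymbol\theta\ge\mathbf a$, and neither changes when $\boldsymbol\theta$ is replaced by its coordinatewise minimum with $\mathbf b$. The left side of (4) is therefore at most $\|F_{M,n,m}-F\|+\eta$.

Choose $M_0$ so that $2\delta_M\le h$ for all $M\ge M_0$, and apply (3) with $t=h\sqrt{nm}$. Since $2h+\eta<\epsilon_T$, this proves the probability bound. The failure probabilities are summable over $(n,m)$, so the Borel–Cantelli lemma gives the last assertion. ∎

### A.6. The Meaning of the Almost Sure Limit

This remark is not used in the proofs above. Theorem 1(ii) extends to families in which each pair $(n,m)$ is run with at most $(nm)^K$ prescribed values of $M$, for a fixed $K\ge0$. The same proof applies with the constant 3 replaced by $\sqrt{8(K+2)}$.

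It cannot extend to all triples $(M,n,m)$ at once under an arbitrary joint distribution. Suppose that an independent run is made for every triple, and choose $\boldsymbol\theta$ with $F(\boldsymbol\theta)=1/2$, which is possible because $F$ is continuous. Fix $(n,m)$. For all large $M$, Lemma 1 gives $\tilde F_{\mathbf u}(\boldsymbol\theta)\ge1/4$ for every $\mathbf u$, so $F_{M,n,m}(\boldsymbol\theta)=1$ with probability at least $4^{-nm}$. By the second Borel–Cantelli lemma, almost surely the error is at least $1/2$ for infinitely many $M$. This holds for every pair $(n,m)$, including those with $m=1$, so the additional assumptions of Yi et al. (2023) do not prevent it.
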